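# SHARP REMAINDER BOUNDS IN THE BAHADUR REPRESENTATION OF CONVEX *M*-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We sharpen Niemiro's strong approximation for minimizers of a convex criterion in dimension $d$, with regularity exponent $s$. The moment condition $r>[8+d(1+s)]/(1-s)$ is weakened to $r=4/(1-s)$, which is best possible. In probability, the bound holds without logarithmic factors and with second moments only. The iterated logarithm rate conjectured by Niemiro for bounded subgradients is proved for $d=1$ and for $s=0$, and is disproved in all other cases.

*Key words and phrases.* M-estimation, convexity, Bahadur–Kiefer representation, moment conditions, law of the iterated logarithm.

## 1. Introduction.

The minimizer of a convex, possibly nonsmooth, empirical criterion is close to an average of independent and identically distributed (iid) vectors. This paper is about how close it is. For sample quantiles the answer is due to Bahadur (1966) and Kiefer (1967). For a general convex criterion on $\mathbf R^d$, Haberman (1989) showed that the normalized remainder tends to 0 in probability. Niemiro (1992, Theorem 5) proved that it is almost surely $O(n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^{(1+s)/4})$. Here $s\in[0,1)$ measures the regularity of a subgradient at the true minimizer, and moments of order $r>[8+d(1+s)]/(1-s)$ are assumed. He conjectured that $\log n$ can be replaced by $\log\log n$ when the subgradient is bounded.

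Bose (1998) extended Niemiro's theorem to $U$-statistic criteria. Iterated logarithm rates were obtained by He and Shao (1996) and Arcones and Mason (1997) for general scores, and by Arcones (1996) for $L^p$ regression. These results rely on control of the oscillations of the score throughout a neighborhood of the minimizer, or on its special form. Niemiro's hypotheses concern only increments from the minimizer itself, and to our knowledge his conjecture has remained open.

We work under those hypotheses (Section 2). We find the optimal moment exponent, which does not depend on $d$, remove all logarithms from the bound in probability, and decide the conjecture for every $d$ and every $s\in[0,1]$ (Section 3). The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Definitions and assumptions.

Let $Z,Z_1,Z_2,\dots$ be iid elements of a measurable space. Let $f(\alpha,z)$, $\alpha\in\mathbf R^d$, be real valued and measurable in $z$, and put
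$$Q(\alpha)=\mathbf Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i).$$
We suppose that:

(i) $f(\cdot,z)$ is convex for every $z$.

(ii) $f(\alpha,Z)$ is integrable for every $\alpha$.

(iii) $Q$ has a unique minimizer $\alpha_*$.

Let $\alpha_n$ be any measurable minimizer of $Q_n$, with $\alpha_n=\infty$ if there is none. Let $g(\alpha,z)$ be a subgradient of $f(\cdot,z)$ at $\alpha$, measurable in $z$. Both selections exist [Niemiro (1992), Appendix]. By (ii), $G(\alpha)=\mathbf Eg(\alpha,Z)$ is well defined. It is a subgradient of $Q$, and hence the gradient wherever the latter exists.

Fix $0\le s\le1$. The conditions below are numbered as in Niemiro (1992). Our (iv) and (v) are weaker than his, and (x) is unrelated to his condition of that number.

(iv) $\mathbf E|g(\alpha_*,Z)|^2<\infty$.

(v) For each $\alpha$ near $\alpha_*$ there is $t>0$ with $\mathbf E\exp(|g(\alpha,Z)|^t)<\infty$.

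(vi) $Q$ has a positive definite second derivative $H$ at $\alpha_*$.

(vii) $|G(\alpha)-H(\alpha-\alpha_*)|=O(|\alpha-\alpha_*|^{(3+s)/2})$ as $\alpha\to\alpha_*$.

(viii) $\mathbf E|g(\alpha,Z)-g(\alpha_*,Z)|^2=O(|\alpha-\alpha_*|^{1+s})$ as $\alpha\to\alpha_*$.

(ix) The $L^r$-norm of $g(\alpha,Z)$ is bounded for $\alpha$ near $\alpha_*$. The value $r=\infty$ is allowed.

(x) For some $q>0$, as $\delta\to0$,
$$\sup\Big\{\mathbf E|g(\alpha,Z)-g(\beta,Z)|^2:\ |\alpha-\alpha_*|\le\delta,\ |\beta-\alpha|\le\frac{\delta}{\log^q(1/\delta)}\Big\}=O\Big(\frac{\delta^{1+s}}{\log(1/\delta)}\Big).$$

Condition (x) holds if $\mathbf E|g(\alpha,Z)-g(\beta,Z)|^2\le C|\alpha-\beta|^{1+s}$ for all $\alpha,\beta$ near $\alpha_*$, and thus under a uniform oscillation bound of the kind used by He and Shao (1996).

The *standing assumptions* are (i)–(iv) and (vi)–(viii). Conditions (v), (ix) and (x) are in force only where stated. The object of study is
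$$R_n=\sqrt n(\alpha_n-\alpha_*)+H^{-1}\frac{S_n}{\sqrt n},\qquad S_n=\sum_{i=1}^ng(\alpha_*,Z_i).$$
We write $V$ for the covariance matrix of $g(\alpha_*,Z)$. It may be singular.

## 3. Main results.

The first theorem takes the dimension out of the moment condition. For $s=0$, the case of least absolute deviations, it asks for four moments in place of more than $8+d$. We read $4/(1-s)$ as $\infty$ when $s=1$; for this bounded endpoint, compare Bose (1998).

**THEOREM 1.** *If* (ix) *holds with $r=4/(1-s)$, then almost surely*
$$R_n=O\big(n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^{(1+s)/4}\big).\tag{3.1}$$

In three situations the rate itself improves.

**THEOREM 2.** *Let* (ix) *hold with $r=4/(1-s)$, and suppose that one of the following is true:*

(a) $d=1$;

(b) *$s=0$ and* (v) *holds;*

(c) (x) *holds.*

*Then almost surely*
$$R_n=O\big(n^{-(1+s)/4}(\log\log n)^{(3+s)/4}\big).\tag{3.2}$$

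The next result requires no moments beyond the second.

**THEOREM 3.** *Under the standing assumptions alone:*

(a) *$R_n=O(n^{-(1+s)/4})$ in probability.*

(b) *For every $\gamma>1/2$, almost surely $R_n=O(n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^\gamma)$.*

For the sample median, where $s=0$, the orders in (3.2) and Theorem 3(a) are exact [Kiefer (1967)]. The following lower bounds show that the restrictions in Theorems 1–3 are needed. By a *model* we mean a criterion and a distribution that satisfy the standing assumptions, with $H$ and $V$ equal to the identity.

**THEOREM 4.** (a) *Let $d\ge2$ and $0<s\le1$. There is a model with bounded $g$ in which, almost surely,*
$$\limsup_{n\to\infty}\frac{|R_n|}{n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^{(1+s)/4}}>0.\tag{3.3}$$

(b) *Let $d\ge2$ and $s=0$. For each finite $r\ge1$ there is a model satisfying* (ix) *in which* (3.3) *holds almost surely. Moreover, let $\psi\ge0$ be nondecreasing, with $\psi(x)=O(x^t)$ as $x\to\infty$ for every $t>0$. Then there is a model with $\sup_\alpha\mathbf E\exp\psi(|g(\alpha,Z)|)<\infty$ in which* (3.2) *fails almost surely.*

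(c) *Let $d\ge1$ and $0\le s\le1$. There is a model satisfying* (ix) *for every $r<4/(1-s)$ in which, almost surely,*
$$\limsup_{n\to\infty}\frac{|R_n|}{n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^{1/2}}=\infty.\tag{3.4}$$

By (a) and (b), the rate (3.1) cannot be improved when $d\ge2$. By (b), the tail condition in Theorem 2(b) is sharp. By (c), the exponent $r$ in Theorem 1 and Theorem 2(a), and the range of $\gamma$ in Theorem 3, are best possible. Theorems 2 and 4(a) together settle Niemiro's conjecture.

**COROLLARY.** *Fix $d\ge1$ and $0\le s\le1$. The standing assumptions and boundedness of $g$ imply* (3.2) *if and only if $d=1$ or $s=0$.*

The gap between Theorems 3(a) and 4(a) has a simple explanation. For a single $n$, the remainder reflects the error of the empirical subgradient at one place. As $n$ doubles, the estimator passes through polynomially many places. When $d\ge2$, convexity does not prevent the errors at those places from being nearly independent.

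## 4. Proofs.

Passing to $f(\alpha_*+H^{-1/2}\alpha,z)$ preserves all the conditions, possibly with other values of $t$ in (v) and $q$ in (x). We may therefore take $\alpha_*=0$ and $H$ equal to the identity. Note that $G(0)=0$. Put
$$\kappa=\frac{1+s}2,\qquad \beta_n=-\frac{S_n}n,\qquad h_x(z)=g(x,z)-g(0,z),$$
$$G_n(x)=\frac1n\sum_{i=1}^ng(x,Z_i),\qquad T_n(u)=\sum_{i=1}^n\big(u(Z_i)-\mathbf Eu(Z)\big).$$
The letters $C$ and $c$ denote positive nonrandom constants that may change from line to line. We have $R_n=\sqrt n(\alpha_n-\beta_n)$ and, for small $|x|$,
$$|G(x)-x|\le C|x|^{1+\kappa},\qquad \mathbf E|h_x(Z)|^2\le C|x|^{2\kappa}.\tag{4.1}$$
The error in linearizing $G_n$ is
$$D_n(x)=G_n(x)-(x-\beta_n)=\frac1nT_n(h_x)+G(x)-x.\tag{4.2}$$

The first two lemmas follow the plan of Niemiro's proof: convexity extends a bound from a grid, and radial derivatives locate the minimizer [see also Hjort and Pollard (1993)]. The useful feature of Lemma 1 is that its bound is linear in the subgradient. It can thus be applied to each observation and then averaged.

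Let $\Pi=\{\pm2d\,e_1,\dots,\pm2d\,e_d\}$, where the $e_j$ are the coordinate vectors. For $u:\mathbf R^d\to\mathbf R^d$ and $\eta>0$, set
$$\omega_u(x,\eta)=\sum_{\pi\in\Pi}\pi^{\mathrm T}u(x+\eta\pi).$$
This vanishes for constant $u$ and equals $8d^3\eta$ for the identity map.

**LEMMA 1.** *If $u$ is a subgradient of a convex function $\phi$ on $\mathbf R^d$, then $|u(y)-u(x)|\le\omega_u(x,\eta)$ whenever $|y-x|_\infty\le\eta$.*

PROOF. After subtracting an affine function, we may assume $\phi(x)=0$ and $u(x)=0$, so that $\phi\ge0$. For a unit vector $e$, the $\ell^1$-norm of $y+\eta e-x$ is at most $2d\eta$. Hence $y+\eta e$ lies in the convex hull of $x+\eta\Pi$, and
$$\eta e^{\mathrm T}u(y)\le\phi(y+\eta e)-\phi(y)\le\sum_\pi\phi(x+\eta\pi)\le\eta\sum_\pi\pi^{\mathrm T}u(x+\eta\pi).\qquad\square$$

In particular, $F_\delta(z)=\omega_{g(\cdot,z)}(0,\delta)=\sum_\pi\pi^{\mathrm T}h_{\delta\pi}(z)$ satisfies, for some $\delta_0>0$,
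$$\sup_{|x|\le\delta}|h_x|\le F_\delta,\qquad \mathbf EF_\delta(Z)^2\le C\delta^{2\kappa},\qquad 0<\delta\le\delta_0.\tag{4.3}$$
Since subgradients are monotone, $F_\delta$ is nondecreasing in $\delta$. Write $F=F_{\delta_0}$, with $\delta_0$ sufficiently small. Under (ix), $F(Z)\in L^r$. Under (v), $\mathbf E\exp(F(Z)^t)<\infty$ for some $t>0$.

**LEMMA 2.** *Let $K=18d^3$ and $\eta>0$. Suppose that $|D_n(x)|\le\eta$ for all $x\in\eta\mathbb Z^d$ with $|x-\beta_n|\le K\eta$. Then $Q_n$ attains its minimum and $|\alpha_n-\beta_n|\le K\eta$.*

PROOF. Let $|y-\beta_n|=15d^3\eta$, and choose $x\in\eta\mathbb Z^d$ with $|y-x|_\infty\le\eta$. The hypothesis applies to $x$ and to all the points $x+\eta\pi$. By Lemma 1,
$$|G_n(y)-G_n(x)|\le 8d^3\eta+\omega_{D_n}(x,\eta)\le12d^3\eta.$$
Thus $|D_n(y)|\le(1+12d^3+\sqrt d)\eta<|y-\beta_n|$, which gives $(y-\beta_n)^{\mathrm T}G_n(y)>0$. It follows that $Q_n>Q_n(y)$ on the part of the ray from $\beta_n$ that lies beyond $y$. So the minimum is attained, and only in the ball of radius $15d^3\eta$ about $\beta_n$. □

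The next lemma uses truncation by an envelope, a standard device in bracketing arguments [Ossiander (1987)]. Its point is that $b$ is not multiplied by $\log m$.

**LEMMA 3.** *Let $\mathcal U$ consist of at most $m$ measurable $\mathbf R^d$-valued functions. Suppose that $|u|\le W\le b$ for $u\in\mathcal U$, and that $\mathbf EW(Z)^2\le w^2$. For $t\ge1$, with probability at least $1-(2d+1)e^{-t}$,*
$$\max_{n\le N}\max_{u\in\mathcal U}|T_n(u)|\le C\big(w\sqrt{N(t+\log m)}+bt\big),$$
*where $C$ depends only on $d$.*

PROOF. Bernstein's inequality, in its maximal form, states that for a real function $u$ with $|u|\le b$ and $\mathbf Eu(Z)^2\le w^2$,
$$\mathbf P\Big(\max_{n\le N}T_n(u)>2w\sqrt{Nt}+2bt\Big)\le e^{-t}.\tag{4.4}$$
Put $\lambda=t+\log m$, $b_0=w\sqrt{N/\lambda}$ and $u'=u\mathbf 1_{\{W\le b_0\}}$. Apply (4.4), with $b_0,\lambda$ in place of $b,t$, to the coordinates of $\pm u'$. Outside an event of probability $2de^{-t}$, this gives $|T_n(u')|\le4w\sqrt{dN\lambda}$ for all $u$ and all $n\le N$.

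Now let $W'=W\mathbf 1_{\{W>b_0\}}$. For all $u$ and all $n\le N$,
$$|T_n(u-u')|\le T_N(W')+2N\,\mathbf EW'(Z)\le T_N(W')+2w\sqrt{N\lambda},$$
because $\mathbf EW'(Z)\le w^2/b_0$. One more application of (4.4), to $W'$, completes the proof. □

The almost sure bounds share a common reduction. Let $N=2^k$, consider the block $N/2<n\le N$, and write
$$\ell=\log\log N,\qquad\delta=M\sqrt{\ell/N},\qquad\sigma=\delta^\kappa.$$
By the law of the iterated logarithm, we can fix $M\ge2$ so that almost surely $|\beta_n|\le\delta/2$ throughout the block for all large $k$.

Let $a=a_k$ satisfy $\sigma\sqrt{N\ell}\le a=o(\sqrt N)$. For a constant $A\ge1$, put
$$\eta=Aa/N,\qquad\Gamma=\{x\in\eta\mathbb Z^d:|x|\le\delta\}.$$
For large $k$ we have $a\ge1$, so $\Gamma$ has at most $N^d$ points. Suppose we can show, with $C$ independent of $A$, that almost surely for all large $k$,
$$|T_n(h_x)|\le Ca\quad\text{whenever }N/2<n\le N,\ x\in\Gamma,\ |x-\beta_n|\le N^{-1/2}.\tag{4.5}$$
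Since $N\delta^{1+\kappa}=M\sigma\sqrt{N\ell}\le Ma$, relations (4.1) and (4.2) give $|D_n(x)|\le Ca/N$ at these points. This is at most $\eta$ if $A$ is chosen large enough. For large $k$, the points in question include every grid point within $K\eta$ of $\beta_n$. Lemma 2 therefore yields
$$\max_{N/2<n\le N}|R_n|=O(a/\sqrt N)\quad\text{almost surely.}\tag{4.6}$$

To verify (4.5) we choose a level $b=b_k$ and put $\bar h_x=h_x\mathbf 1_{\{F_\delta\le b\}}$. By (4.3), for $x\in\Gamma$ and $n\le N$,
$$|T_n(h_x-\bar h_x)|\le\sum_{i\le N}|h_x(Z_i)|\mathbf 1_{\{F_\delta(Z_i)>b\}}+\frac{CN\sigma^2}b.\tag{4.7}$$
Apply Lemma 3 with envelope $\min(F_\delta,b)$, $m=N^d$ and $t=2\ell$. As $e^{-2\ell}=O(k^{-2})$, the Borel–Cantelli lemma shows that almost surely, for large $k$,
$$\max_{n\le N}\max_{x\in\Gamma}|T_n(\bar h_x)|\le C\big(\sigma\sqrt{N\log N}+b\ell\big).\tag{4.8}$$

PROOF OF THEOREM 1. Let $s<1$, so that $r=2/(1-\kappa)$, and take $b=(N/\ell)^{1/r}$. Then $b\ell=M^{-\kappa}\sigma\sqrt{N\ell}$ and $N\sigma^2/b=M^\kappa\sigma\sqrt{N\ell}$. By the strong law of large numbers, the sum in (4.7) is eventually at most
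$$b^{1-r}\sum_{i\le N}F(Z_i)^r\le CNb^{1-r}=Cb\ell.$$
Hence almost surely, for large $k$,
$$b\ell+\max_{n\le N}\max_{x\in\Gamma}|T_n(h_x-\bar h_x)|\le C\sigma\sqrt{N\ell}.\tag{4.9}$$
If $s=1$, take for $b$ a constant exceeding the essential supremum of $F(Z)$. The sum in (4.7) then vanishes and $\sigma\sqrt{N\ell}=M\ell$, so (4.9) holds again.

By (4.8) and (4.9), condition (4.5) holds with $a=\sigma\sqrt{N\log N}$. For this $a$, (4.6) is (3.1). □

For Theorem 2 we divide the grid into a small number of classes.

**LEMMA 4.** *Assume* (a), (b) *or* (c) *of Theorem 2, and write $\Lambda=\log(1/\delta)$. There are constants $p$ and $C$ with the following property. For small $\delta$, every finite subset of $\{|x|\le\delta\}$ can be partitioned into at most $\Lambda^p$ classes $\Gamma_j$, with points $x_j\in\Gamma_j$ and measurable functions $W_j$, such that*
$$|h_x-h_{x_j}|\le W_j\quad(x\in\Gamma_j),\qquad\mathbf EW_j(Z)^2\le C\delta^{2\kappa}/\Lambda.$$

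PROOF. *Case* (a). Let $v(x)=\mathbf Eh_x(Z)^2$. For $0\le x\le y\le\delta$ we have $0\le h_x\le h_y$, and therefore $\mathbf E(h_y-h_x)^2\le v(y)-v(x)$. Classify the nonnegative points by the integer part of $\Lambda v(x)/\delta^{2\kappa}$. By (4.1) there are $O(\Lambda)$ classes. Take $W_j=h_{y_j}-h_{x_j}$, where $x_j$ and $y_j$ are the smallest and largest points of the class. Negative points are treated symmetrically.

*Case* (c). Classify the points by cubes of side $\rho=\delta\Lambda^{-q}/(2d)$. There are $O(\Lambda^{qd})$ classes. Choose any $x_j\in\Gamma_j$ and let
$$W_j(z)=\omega_{g(\cdot,z)}(x_j,\rho)=\sum_\pi\pi^{\mathrm T}\big(g(x_j+\rho\pi,z)-g(x_j,z)\big).$$
Lemma 1 and (x) give the two required bounds.

*Case* (b). We show that (x) holds. Choose $t>0$ with $\mathbf E\exp(F(Z)^t)<\infty$, and put $\rho=\delta\Lambda^{-1-1/t}$ and $B=(4\Lambda)^{1/t}$. If $|x|\le\delta$ and $|y-x|\le\rho$, then $|h_y(Z)-h_x(Z)|$ is bounded both by $2F(Z)$ and by $\omega_{g(\cdot,Z)}(x,\rho)$. By (4.1), the latter has expectation
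$$\omega_G(x,\rho)\le8d^3\rho+C\delta^{3/2}\le C\rho.$$
Consequently,
$$\mathbf E|h_y-h_x|^2\le CB\rho+4\mathbf EF^2\mathbf 1_{\{F>B\}}\le C\delta/\Lambda+Ce^{-B^t/2}\le C\delta/\Lambda.$$
This is (x) with $q=1+1/t$. □

PROOF OF THEOREM 2. Keep $b$ as in the proof of Theorem 1, so that (4.9) holds. Partition $\Gamma$ by Lemma 4, and note that $\Lambda\sim\frac12\log N$. We use Lemma 3 with $t=(p+2)\ell$.

The family $\{\bar h_{x_j}\}$ has at most $\Lambda^p$ members, so Lemma 3 gives
$$\max_{n\le N}\max_j|T_n(\bar h_{x_j})|\le C(\sigma\sqrt{N\ell}+b\ell).$$
For each $j$, the family $\{\bar h_x-\bar h_{x_j}:x\in\Gamma_j\}$ has at most $N^d$ members. Its envelope $\min(W_j,2b)$ has $L^2$-norm at most $C\sigma/\sqrt\Lambda$, so Lemma 3 gives
$$\max_{n\le N}\max_{x\in\Gamma_j}|T_n(\bar h_x-\bar h_{x_j})|\le C(\sigma\sqrt N+b\ell).$$
The exceptional events have total probability at most $C\Lambda^p(\log N)^{-p-2}=O(k^{-2})$. Together with (4.9), this proves (4.5) with $a=\sigma\sqrt{N\ell}$. Now (4.6) is (3.2). □

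PROOF OF THEOREM 3(a). The idea is to weight each grid point by the probability that $\beta_n$ falls near it.

Let $E_0$ be the range of $V$ and $d'$ its dimension. Almost surely $S_n\in E_0$. We need the concentration bound
$$\sup_y\mathbf P(|S_n-y|\le\rho)\le C(\rho/\sqrt n)^{d'},\qquad\rho\ge1.\tag{4.10}$$
It is trivial if $d'=0$. Otherwise, Esseen's (1966) inequality bounds the left side by $C\rho^{d'}\int_{\theta\in E_0,\,|\theta|\le1/\rho}|\varphi(\theta)|^n\,d\theta$, where $\varphi$ is the characteristic function of $g(0,Z)$. Near the origin of $E_0$ we have $|\varphi(\theta)|\le e^{-c|\theta|^2}$. This gives (4.10) for $\rho$ above some constant, and then for all $\rho\ge1$ by monotonicity.

In this proof only, let $M,t\ge1$ be arbitrary and put
$$\delta=M/\sqrt n,\qquad\eta=tn^{-(1+\kappa)/2}.$$
The constants below do not depend on $M$ or $t$. We have $n\eta\ge1$, and $K\eta\le\delta/2$ for large $n$. If $t$ exceeds a suitable multiple of $M^2$, then (4.1) gives $|G(x)-x|\le\eta/3$ for $|x|\le\delta$.

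Let $\Gamma'$ consist of the points of $\eta\mathbb Z^d$ that lie in the ball $|x|\le\delta$ and within $K\eta$ of $E_0$. A comparison of volumes shows that $\Gamma'$ has at most $C(\delta/\eta)^{d'}$ points.

Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and write accordingly $S_n=S'+S''$ and $T_n(h_x)=T_x'+T_x''$. Suppose that $|\beta_n|\le\delta/2$ and $|\alpha_n-\beta_n|>K\eta$. By Lemma 2 and (4.2), some $x\in\Gamma'$ satisfies
$$|S'+S''+nx|\le Kn\eta,\qquad\max(|T_x'|,|T_x''|)>n\eta/3.$$
The sum $S''$ is independent of $(S',T_x')$. Hence Chebyshev's inequality and (4.10) give
$$\mathbf P\big(|T_x'|>n\eta/3,\ |S'+S''+nx|\le Kn\eta\big)\le C\frac{n\delta^{2\kappa}}{(n\eta)^2}(\sqrt n\,\eta)^{d'}\le C\frac{M^2}{t^2}\Big(\frac{M\eta}\delta\Big)^{d'}.$$
The same holds with $T''_x$ in place of $T'_x$. Sum over $\Gamma'$ and add $\mathbf P(|\beta_n|>\delta/2)\le C/M^2$. For large $n$ we obtain
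$$\mathbf P(|R_n|>Ktn^{-\kappa/2})\le CM^{-2}+CM^{d+2}t^{-2}.$$
The right side can be made arbitrarily small by choosing first $M$ and then $t$. □

PROOF OF THEOREM 3(b). Return to the block notation, with
$$a=N^{(1-\kappa)/2}(\log N)^{1/2}\ell^\gamma,\qquad b=a/\ell.$$
Since $2\gamma>\kappa$, we have $N\sigma^2\le a^2/\log N$ for large $k$. So the right side of (4.8) and the last term of (4.7) are at most $Ca$. Also
$$N\,\mathbf P(F_\delta(Z)>b)\le C\ell^2/\log N,$$
and the square of this bound is summable in $k$. Thus, almost surely for large $k$, at most one $i\le N$ has $F_\delta(Z_i)>b$. It remains to show that eventually $|h_x(Z_i)|\le a$ for all $i\le N$ and all $x$ occurring in (4.5).

Let $S_n^{(i)}$ be $S_n$ with its $i$th term, if present, omitted. Put
$$U_i=\Big\lceil N^{-1/2}\max_{n\le N}|S_n^{(i)}|\Big\rceil,\qquad\Delta_i=\min\big(\delta,\,(2U_i+3)N^{-1/2}\big).$$
By (iv), almost surely $\max_{i\le N}|g(0,Z_i)|\le\sqrt N$ for large $k$. Then $|\beta_n|\le2(U_i+1)N^{-1/2}$ throughout the block. Every $x$ in (4.5) therefore satisfies $|x|\le\Delta_i$, and so $|h_x(Z_i)|\le F_{\Delta_i}(Z_i)$.

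The discrete variable $\Delta_i$ is independent of $Z_i$, and $\mathbf EU_i^2\le C$ by Doob's inequality. By (4.3),
$$\sum_{i\le N}\mathbf P\big(F_{\Delta_i}(Z_i)>a\big)\le\frac C{a^2}\sum_{i\le N}\mathbf E\Delta_i^{2\kappa}\le\frac{CN^{1-\kappa}}{a^2}=\frac C{\ell^{2\gamma}\log N}.$$
This is summable in $k$ because $\gamma>1/2$. Hence (4.5) holds, and (4.6) is the assertion. □

## 5. Examples.

Two constructions will prove Theorem 4. In both, $\xi$ is uniform on $\{-1,1\}^d$. An independent label $I$ takes the value $k\ge k_0$ with probability $p_k$, and the value 0 with the remaining probability. The integer $k_0$ is sufficiently large. Superscripts denote coordinates. As before, $N=2^k$, $\ell=\log\log N$ and $\kappa=(1+s)/2$.

**EXAMPLE 1. Independent perturbations along a ridge.** Tian and Royset (2025) placed random perturbations along the kink of a bivariate convex function to disprove a uniform law of large numbers for subdifferentials. Areces, Duchi and Sommers (2026) give a related construction. We use a smoothed ridge of this kind at every scale. The additional tasks are to keep $Q$ exactly quadratic near its minimum and to show that the estimator meets many of the perturbations.

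Let $m=m_k$ be integers such that
$$\log m_k/\log k\to\infty,\qquad m_k\le N^{1/32}.\tag{5.1}$$
Suppressing the index $k$ where convenient, define
$$\delta=\tfrac12\sqrt{\ell/N},\qquad w=\frac\delta{m^3},\qquad v=\frac{8\delta}m,\qquad J=\delta^sm^4,\qquad p=\frac{\delta^{1-s}}{m^8}.$$
Then $\sum p_k<\infty$ and
$$pJ^2=\delta^{2\kappa},\qquad pJ/w=1/m,\qquad Np\ge\tfrac12N^{1/4}.\tag{5.2}$$

Fix a smooth function $B$ with compact support in $(-1,1)^2$, whose Hessian has operator norm at most $1/2$, and such that $B(x,y)=c_0x$ on $[-\frac12,\frac12]^2$ for some $c_0>0$. Let $\rho_m$ be the Huber function, given by $\rho_m(0)=0$ and $\rho_m'(y)=\max(-m,\min(y,m))$. For a sequence of signs $\epsilon=(\epsilon_j)_{j\in\mathbb Z}$, put
$$\Psi_{m,\epsilon}(x,y)=\rho_1(x)+x+\tfrac12+\rho_m(y)+\sum_{|j|<m}\epsilon_jB(x,y-j).$$
At most two of the summands overlap at any point. All of them are supported in $(-1,1)\times(-m,m)$, where the remaining terms have Hessian equal to the identity. Hence $\Psi_{m,\epsilon}$ is convex with 2-Lipschitz gradient. For $x\le-1$ it equals $\rho_m(y)$.

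Let $Z=(\xi,I,\epsilon)$, where $\epsilon$ consists of independent fair signs, independent of $(\xi,I)$. Set $f_1(\alpha,Z)=0$ if $I=0$, and
$$f_1(\alpha,Z)=J_kw_k\,\Psi_{m_k,\epsilon}\Big(\frac{\alpha^{(1)}-\delta_k}{w_k},\frac{\alpha^{(2)}}{v_k}\Big)\quad\text{if }I=k.$$
This function is convex, and it vanishes at 0 together with its gradient. On $\{I=k\}$ its gradient has Lipschitz constant $\lambda(Z)=2J/w$; put $\lambda(Z)=0$ if $I=0$. By (5.1) and (5.2), $\mathbf E\lambda(Z)=\sum_{k\ge k_0}2/m_k\le1$ for large $k_0$.

We have $|\partial_x\Psi|\le C\mathbf 1_{\{x>-1\}}$ and $|\partial_y\Psi|\le C\mathbf 1_{\{x>-1\}}+\min(|y|,m)$. Since $w/v=1/(8m^2)$, it follows that on $\{I=k\}$,
$$|\nabla f_1(\alpha,Z)|\le CJ\big(\mathbf 1_{\{|\alpha|\ge\delta/2\}}+m^{-1}\min(1,|\alpha|/\delta)\big).\tag{5.3}$$

The function $\mathbf Ef_1(\cdot,Z)$ is convex with 1-Lipschitz gradient. Hence the same is true of $\phi_0(\alpha)=|\alpha|^2/2-\mathbf Ef_1(\alpha,Z)$, and $\nabla\phi_0(0)=0$. Let $\phi$ be the supremum of the tangent planes of $\phi_0$ at points of the unit ball. Then $\phi$ is convex and 1-Lipschitz, and it agrees with $\phi_0$ on that ball. Our criterion is
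$$f(\alpha,Z)=\phi(\alpha)-\alpha^{\mathrm T}\xi+f_1(\alpha,Z).$$

**PROPOSITION 1.** *This criterion defines a model with $|g(\alpha,Z)|\le C(1+J_I)$, where $J_0=0$. There is $c>0$ such that almost surely, for infinitely many $k$,*
$$\max_{N\le n\le3N}|R_n|\ge c\,\delta_k^\kappa\sqrt{\log m_k}.\tag{5.4}$$

PROOF. We have $Q(\alpha)=|\alpha|^2/2$ on the unit ball and $g(0,Z)=-\xi$. So (i)–(iv), (vi) and (vii) hold, with $\alpha_*=0$ and with $H$ and $V$ equal to the identity. The bound on $g$ follows from (5.3). For $|\alpha|<1$, (5.2), (5.3) and the inequality $\min(1,x)^2\le x^{2\kappa}$ give
$$\mathbf E|h_\alpha(Z)|^2\le2|\alpha|^2+C\sum_{k:\,\delta_k\le2|\alpha|}\delta_k^{2\kappa}+C|\alpha|^{2\kappa}\sum_km_k^{-2}\le C|\alpha|^{2\kappa},$$
because $\delta_k$ decreases geometrically. This is (viii).

By Theorem 3(b) and the strong law, almost surely for large $n$ both $\alpha_n$ and $\beta_n$ lie in the open unit ball. There $G_n$ is the gradient of $Q_n$, with Lipschitz constant at most $1+n^{-1}\sum_{i\le n}\lambda(Z_i)\le3$. As $G_n(\alpha_n)=0$, we get
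$$|R_n|\ge\tfrac13\sqrt n\,|G_n(\beta_n)|.\tag{5.5}$$

The first two coordinates of $n\beta_n=\xi_1+\dots+\xi_n$ are independent simple random walks, which we denote by $X_n$ and $Y_n$. Call $n$ a *$k$-visit* if $|X_n-\delta_kn|\le2$. Put
$$L=\lfloor m^{1/7}\rfloor,\qquad\tau=\lceil N/L^8\rceil,\qquad\tau'=L^4\tau\le2N/L^4.$$
By (5.1), $\sqrt\ell/L$ is summable in $k$. Let $t_1$ be the first $k$-visit in $[N,2N)$, and let $t_{j+1}$ be the first $k$-visit at or after $t_j+\tau$. A time that does not exist is set to $\infty$.

*Step 1: almost surely, $t_1<\infty$ for infinitely many $k$.* Let $k(n)=\lfloor\log_2n\rfloor$, so that $\delta_{k(n)}n\le\frac12\sqrt{2n\log\log n}$. By the law of the iterated logarithm, $X_n>\delta_{k(n)}n$ infinitely often and $X_n<0$ infinitely often. Thus for infinitely many $n$,
$$X_n>\delta_{k(n)}n,\qquad X_{n+1}\le\delta_{k(n+1)}(n+1)\le\delta_{k(n)}n+1.$$
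Each such $n$ is a $k(n)$-visit.

*Step 2: one visit is followed by many.* Condition on the past up to a finite $t_j$, and put $u=X_{t_j+\tau}-\delta(t_j+\tau)$. The conditional mean of $|u|$ is at most $2+\sqrt\tau+\delta\tau$.

The sequence $X_n-\delta n$ cannot change sign without a visit. Hence, if $t_{j+1}>t_j+\tau+\tau'$, then during the $\tau'$ steps after time $t_j+\tau$ the walk never moves a distance $|u|+\delta\tau'$ in the direction opposite to the sign of $u$. The reflection principle gives $\mathbf P(\max_{i\le\tau'}X_i<z)\le C(z+1)/\sqrt{\tau'}$ for $z\ge0$. The conditional probability that $t_{j+1}>t_j+\tau+\tau'$ is therefore at most
$$C(\sqrt\tau+\delta\tau')/\sqrt{\tau'}\le C\sqrt\ell/L^2.$$
Since $L(\tau+\tau')\le N$ for large $k$, we conclude that
$$\mathbf P(t_1<\infty,\ t_L>3N)\le C\sqrt\ell/L.$$

*Step 3: the visits occur at separate places.* On $\{t_L\le3N\}$, define for $j\le L$
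$$x_j=\frac{X_{t_j}/t_j-\delta}w,\qquad y_j=\frac{Y_{t_j}}{t_jv}.$$
For large $k$, $|x_j|\le2/(Nw)\le1/2$.

Condition on the walk $X$, which determines the times. For $i<j$, given also $Y_{t_i}$, the event $|y_j-y_i|<2$ confines $Y_{t_j}-Y_{t_i}$ to an interval of length at most $12Nv$. As $t_j-t_i\ge\tau$, its probability is at most
$$C(Nv+1)/\sqrt\tau\le C\sqrt\ell\,L^4/m.$$
The sum over all pairs is at most $C\sqrt\ell/L$. Moreover, by the law of the iterated logarithm, almost surely for large $k$ all the $y_j$ satisfy $|y_j|\le2\sqrt{\ell/N}/v=m/2$.

Let $\nu$ be the number of $i\le N$ with $I_i=k$. Chebyshev's inequality gives $\mathbf P(\nu<Np/2)\le4/(Np)$, which is summable by (5.2). Let $A_k$ be the event that
$$t_L\le3N,\qquad\nu\ge Np/2,\qquad|y_j|\le m/2\ \ (j\le L),\qquad|y_i-y_j|\ge2\ \ (i<j\le L).$$
Step 1, the preceding estimates and the Borel–Cantelli lemma show that almost surely $A_k$ occurs for infinitely many $k$.

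*Step 4: at one of the visits the error is large.* Condition on all the $\xi_i$ and $I_i$, and suppose that $A_k$ occurs. Let $q_j$ be an integer nearest to $y_j$. The $q_j$ are distinct, $|q_j|<m$, and $|y_i-q_j|>1$ for $i\ne j$.

Write $\epsilon_{i,q}$ for the signs belonging to $Z_i$. Condition further on all signs except the $\epsilon_{i,q_j}$ with $i\le N$, $I_i=k$ and $j\le L$. Since $t_j\ge N$, the first coordinate of $t_jG_{t_j}(\beta_{t_j})$ then has the form
$$b_j+c_0JU_j,\qquad U_j=\sum_{i\le N,\ I_i=k}\epsilon_{i,q_j}.$$
Here the $b_j$ are fixed by the conditioning, and $U_1,\dots,U_L$ are independent sums of $\nu$ fair signs.

Put $z=(\frac12\log L)^{1/2}$. Then $z\to\infty$, and $z=o(\nu^{1/6})$ by (5.2). In this range $\mathbf P(U_j\ge z\sqrt\nu)$ is asymptotic to the standard normal tail at $z$ [Feller (1968), Section VII.6]. For large $k$ it is therefore at least $e^{-z^2}=L^{-1/2}$. By the symmetry of $U_j$, whatever the value of $b_j$,
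$$\mathbf P\big(|b_j+c_0JU_j|\ge c_0Jz\sqrt\nu\big)\ge L^{-1/2}.$$
The conditional probability that none of these $L$ events occurs is at most $\exp(-\sqrt L)$, which is summable in $k$.

So almost surely, for infinitely many $k$, some $n\in[N,3N]$ satisfies
$$n|G_n(\beta_n)|\ge c_0Jz\sqrt{Np/2}\ge c\,\delta^\kappa\sqrt{N\log m}.$$
With (5.5), this proves (5.4). □

**EXAMPLE 2. Rare steep losses.** Let $d\ge1$, and now define
$$\delta_k=2^{-k/2},\qquad L_k=(k\log k\log\log k)^{1/2},\qquad J_k=\delta_k^{\kappa-1}L_k,\qquad p_k=\delta_k^2/L_k^2.$$
Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. For $Z=(\xi,I)$ put
$$f(\alpha,Z)=\tfrac12|\alpha|^2-\alpha^{\mathrm T}\xi+J_I\int_0^{\alpha^{(1)}}\chi(x/\delta_I)\,dx,$$
omitting the last term if $I=0$.

**PROPOSITION 2.** *This criterion defines a model that satisfies* (ix) *for every $r<4/(1-s)$, and* (3.4) *holds almost surely.*

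PROOF. We have $g(0,Z)=-\xi$, $p_kJ_k\le\delta_k^{1+\kappa}$ and $p_kJ_k^2=\delta_k^{2\kappa}$. Summing over those $k$ with $\delta_k\le2|\alpha|$ gives (vii) and (viii), with $\alpha_*=0$ and $H$ equal to the identity. The other standing assumptions are immediate. Condition (ix) holds for $r<2/(1-\kappa)=4/(1-s)$, because then
$$\sum_kp_kJ_k^r=\sum_k\delta_k^{2-r(1-\kappa)}L_k^{r-2}<\infty.$$

The events that $I_i=k$ for some $i\in(2^{k-1},2^k]$ are independent. Their probabilities are asymptotic to $1/(2L_k^2)$ and so have infinite sum. Almost surely these events occur for an infinite set $\mathcal K$ of indices, and $\mathcal K$ is independent of the $\xi_i$.

Given $\mathcal K$, consider the event that $\beta_{2^k}^{(1)}\ge2\delta_k$ for infinitely many $k\in\mathcal K$. It has positive probability by the central limit theorem, and hence probability 1 by the Hewitt–Savage law.

For such a $k$ and $n=2^k$, the equation $G_n(\alpha_n)=0$ implies
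$$\beta_n^{(1)}-\alpha_n^{(1)}\ge\frac{J_k}n\,\chi\big(\alpha_n^{(1)}/\delta_k\big).$$
If $\alpha_n^{(1)}\ge\delta_k$, the right side equals $J_k/n$. Otherwise the left side exceeds $\delta_k$, which is larger than $J_k/n$ for large $k$. In both cases $|R_n|\ge J_k/\sqrt n=n^{-\kappa/2}L_k$. Since $L_k^2/(\log n\log\log n)\to\infty$, (3.4) follows. □

PROOF OF THEOREM 4. Part (c) is Proposition 2. The other parts follow from Proposition 1.

For (a), take $m_k=\lfloor N^{s/32}\rfloor$. Then $J_k\le\ell^{s/2}N^{-3s/8}$, so $g$ is bounded. As $\log m_k$ is of order $\log N$, (5.4) gives (3.3).

For the first assertion of (b), take $m_k=\lfloor N^{1/(32r)}\rfloor$. Then $\sum p_kJ_k^r\le\sum\delta_k2^{k/8}<\infty$, so (ix) holds, and (5.4) again gives (3.3).

For the second assertion, note that for each fixed $j$ we have $\psi(k^{5j})\le k/10$ for large $k$. We can therefore take $m_k=k^{j_k}$, with integers $j_k\to\infty$ so slowly that (5.1) holds and $\psi(m_k^5)\le k/10$ for large $k$. For large $k$, $|g|\le m_k^5$ on $\{I=k\}$. Hence
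$$\sup_\alpha\mathbf E\exp\psi(|g(\alpha,Z)|)\le C+\sum_k\delta_ke^{k/10}<\infty.$$
For $N\le n\le3N$, the rate in (3.2) is of order $\delta_k^\kappa\sqrt{\log k}$. Since $\log m_k/\log k\to\infty$, (5.4) shows that (3.2) fails almost surely. □
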